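\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\vsigma}{\boldsymbol{\sigma}}

\title{Equilibrium Collapse in Zero-sum Polymatrix Markov Games:\\ A Proof without Best Responses}
\author{Claude}
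\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{KP} proved that, in an $n$-player zero-sum polymatrix Markov game with switching control, the marginals of an $\epsilon$-approximate Markov coarse-correlated equilibrium form an $n\epsilon$-approximate Nash equilibrium. We derive this theorem from the definitions in two short steps. The gain of a deviation from the marginals is \emph{equal} to the total gain of $n$ explicit deviations from the correlated policy: the same deviation for the player concerned and, for each other player, an independent redraw of their own action. The proof uses no mathematical program, no Bellman equation and no best response, and it treats finite and infinite horizons together. An example shows that the factor $n$ is optimal and that no player can be left out of the sum.
\end{abstract}

\section{Introduction}

Markov games \citep{Shapley} are the standard model of multi-agent reinforcement learning. Their Nash equilibria (NE) are hard to compute even when there is a single state \citep{DGP}, whereas nonstationary Markov coarse-correlated equilibria (CCE) can be approximated in polynomial time \citep{DGZ}. It is therefore useful to know when a CCE can be turned into a NE. \citet{CCDP} showed that in zero-sum polymatrix normal-form games it is enough to take marginals. \citet{KP} extended this \emph{equilibrium collapse} to zero-sum polymatrix Markov games in which each state has one controller.

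Their proof describes Nash equilibria as the global minima of a nonconvex program whose constraints are Bellman inequalities. Other arguments avoid the program, but still let every player optimize against the rest. This suggests a question:
\begin{equation}
\parbox{0.8\textwidth}{\centering\itshape Can equilibrium collapse be proved without optimizing anything?}\tag{$\star$}
\end{equation}

\paragraph{Our results.}
It can. Theorem~\ref{thm:main} is the main theorem of \citet[Theorem~3.3]{KP} together with its infinite-horizon version, with the same hypotheses and the same bound $n\epsilon$. We obtain each Nash inequality by adding $n$ of the inequalities that define a CCE, one for each player. The proof makes no other estimate and cites no result. Theorem~\ref{thm:tight} shows that fewer than $n$ of these inequalities cannot suffice, and that the bound $n\epsilon$ is attained.

\paragraph{Technical overview.}
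Let $\vpi$ be the product of the marginals of a CCE $\vsigma$. The gain of player $k$ from leaving $\vpi$ is the value of the deviation minus $V_k^{\vpi}$. The CCE condition bounds values from above, so the minus sign is the obstacle. The zero-sum property removes it, because $-V_k^{\vpi}=\sum_{j\neq k}V_j^{\vpi}$. Each $V_j^{\vpi}$ is in turn the value of a deviation from $\vsigma$: player $j$ ignores the recommendation and draws a fresh action from their own marginal. The gain is thus a sum of $n$ values, and the CCE condition bounds each of them directly.

\subsection{Importance of equilibrium collapse}

Collapse lets any algorithm for Markov CCE serve as an algorithm for NE. It is also used as a hypothesis in its own right. In single-controller games with a collapse property, optimistic policy gradient finds approximate stationary Nash equilibria \citep{APFS}. In general single-controller games, even a stationary CCE is PPAD-hard to approximate \citep{FKPP}. A direct proof makes it easy to see which games have the property (Remark~\ref{rem:scope}).

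\subsection{Related work}\label{sec:related}

The proof of \citet{KP} passes through a linear program for best responses, a lemma on the optimal value of their nonconvex program (which invokes the existence of a NE), and a theorem relating approximate minima to approximate equilibria. It is carried out once for finite and once for infinite horizons. We use none of these steps. We do keep their key observation, that a deviating player's expected rewards and transitions involve only the opponents' marginals. It is our Step~1, and for a single state it appears in \citet{CCDP}.

\citet[Proposition~3]{PZO} prove collapse for a wider class of transitions, with bounds $(n+1)H\epsilon$ and $(n+1)\epsilon/(1-\gamma)$. Their December 2026 revision sharpens both to $n\epsilon$ in its Section~B.6. We know that section only from its description in their main text, so we cannot compare with it line by line or exclude an overlap.

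The shortest earlier $n$-player argument known to us is the \emph{sum of gaps}. It is written out for normal-form games by \citet[Proposition~4.3]{MW}, in the spirit of \citet{CCDP}, and it carries over to Markov games once Step~1 is available. One takes a best response for every player, bounds the sum of the $n$ resulting Nash gaps by $n\epsilon$, observes that each gap is nonnegative, and discards $n-1$ of them. Our proof has no best responses, no gaps and nothing to discard. The saving over this argument is naturally much smaller than the saving over the original proof.

Deviating to one's own marginal is also an existing idea. It is used for two players by \citet[Proposition~2.2]{MacQueen} and by \citet[Theorem~3.1]{KP}, and within a hardness reduction by \citet{FKPP}. What we add is that applying it to all $n-1$ other players gives an exact identity, so the $n$-player theorem needs no more machinery than the two-player one.

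\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\Delta(X)$ for the set of distributions on $X$. The subscript $-k$ refers to all players other than $k$.

\subsection{Markov games}

A Markov game has $n\geq2$ players, a finite set $\calS$ of $S$ states, finite action sets $\calA_k$ with product $\calA$, and an initial distribution $\vrho\in\Delta(\calS)$, which may be a point mass. The horizon $H$ is finite or infinite. The discount factor is $\gamma\in(0,1]$, with $\gamma<1$ if $H=\infty$. When $\va\in\calA$ is played in state $s$ at time $h$, player $k$ receives $r_{k,h}(s,\va)\in[-1,1]$ and the next state is drawn from $\pr_h(\cdot|s,\va)$. If $H=\infty$, rewards and transitions do not depend on $h$.

\paragraph{Policies and value functions.}
All policies are Markov. A \emph{policy} $\vmu_k$ of player $k$ specifies $\vmu_{k,h}(s)\in\Delta(\calA_k)$ for each $h$ and $s$. A \emph{joint policy} $\vsigma$ specifies $\vsigma_h(s)\in\Delta(\calA)$. Marginals and products are formed separately at each $(h,s)$. Thus, under the \emph{deviation} $\vmu_k\times\vsigma_{-k}$, the opponents' actions are drawn from their joint marginal in $\vsigma_h(s)$, and $a_k$ is drawn independently from $\vmu_{k,h}(s)$.

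A joint policy determines a transition matrix and reward vectors at each time $h$,
\[
\pr_h(\vsigma)_{s,s'}=\E_{\va\sim\vsigma_h(s)}\big[\pr_h(s'|s,\va)\big],
\qquad
\vr_{k,h}(\vsigma)_s=\E_{\va\sim\vsigma_h(s)}\big[r_{k,h}(s,\va)\big].
\]
The \emph{value} of player $k$ is the expected discounted sum of their rewards,
\begin{equation}\label{eq:value}
V_k^{\vsigma}=\sum_{h=1}^{H}\gamma^{h-1}\,\vrho^\top\,\pr_1(\vsigma)\cdots\pr_{h-1}(\vsigma)\,\vr_{k,h}(\vsigma).
\end{equation}
The $h$-th term has absolute value at most $\gamma^{h-1}$, so the sum converges.

\paragraph{Equilibrium notions.}
Let $\epsilon\geq0$.

\begin{definition}[CCE]
A joint policy $\vsigma$ is an $\epsilon$-approximate CCE if
\begin{equation}\label{eq:cce}
V_k^{\vmu_k\times\vsigma_{-k}}\leq V_k^{\vsigma}+\epsilon
\qquad\text{for every player $k$ and every policy $\vmu_k$.}\tag{CCE}
\end{equation}
\end{definition}

\begin{definition}[NE]
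A product policy $\vpi=\vpi_1\times\dots\times\vpi_n$ is an $\epsilon$-approximate NE if $V_k^{\vmu_k\times\vpi_{-k}}\leq V_k^{\vpi}+\epsilon$ for every player $k$ and every policy $\vmu_k$.
\end{definition}

For $H=\infty$, \citet{KP} work with \emph{stationary} policies, which do not depend on $h$. Theorem~\ref{thm:main} and its proof hold verbatim if ``policy'' is read as ``stationary policy'', since marginals and products of stationary policies are stationary.

\subsection{Our setting}

The two assumptions are those of \citet{KP}.

\begin{assumption}[Zero-sum polymatrix games]\label{as:poly}
Each state $s$ carries a graph on the players, in which $k$ has neighbors $\mathrm{adj}(s,k)\subseteq[n]\setminus\{k\}$. There are functions $r_{kj,h}$ such that, for all $h$, $s$ and $\va$,
\[
r_{k,h}(s,\va)=\sum_{j\in\mathrm{adj}(s,k)}r_{kj,h}(s,a_k,a_j)\quad\text{for all }k,
\qquad\text{and}\qquad
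\sum_{k\in[n]}r_{k,h}(s,\va)=0.
\]
\end{assumption}

\begin{assumption}[Switching control]\label{as:ctrl}
Each state $s$ has a controller $c(s)\in[n]$ such that $\pr_h(\cdot|s,\va)$ depends on $\va$ only through $a_{c(s)}$.
\end{assumption}

Since the rewards sum to zero, summing \eqref{eq:value} over the players gives
\begin{equation}\label{eq:zero}
\sum_{k\in[n]}V_k^{\vsigma}=0\qquad\text{for every joint policy }\vsigma.
\end{equation}

\section{Main results}

Throughout this section, $\vsigma$ is a joint policy and $\vpi=\vpi_1\times\dots\times\vpi_n$ is its \emph{marginal product policy}:
\[
\pi_{k,h}(a|s)=\sum_{\va_{-k}\in\calA_{-k}}\sigma_h(a,\va_{-k}|s).
\]

\subsection{Warm-up: two players}

We first arrange the known two-player argument in the form that generalizes. With two players, $\vsigma_{-1}=\vpi_2$ and $\vsigma_{-2}=\vpi_1$. If $\vsigma$ is an $\epsilon$-approximate CCE of a zero-sum game, then for every $\vmu_1$,
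\[
V_1^{\vmu_1\times\vpi_2}-V_1^{\vpi}
=V_1^{\vmu_1\times\vsigma_{-1}}+V_2^{\vpi_2\times\vsigma_{-2}}
\leq V_1^{\vsigma}+V_2^{\vsigma}+2\epsilon=2\epsilon.
\]
With more players, $\vsigma_{-j}$ and $\vpi_{-j}$ may differ, but the difference does not affect the value of player $j$.

\subsection{Equilibrium collapse in polymatrix Markov games of any horizon}

\begin{theorem}[CCE collapse to NE; \citealp{KP}]\label{thm:main}
Consider a Markov game of finite or infinite horizon that satisfies Assumptions~\ref{as:poly} and~\ref{as:ctrl}. If $\vsigma$ is an $\epsilon$-approximate CCE, then its marginal product policy $\vpi$ is an $n\epsilon$-approximate NE.
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $\vmu_j$ be any policy of any player $j$. At each $(h,s)$, the policies $\vmu_j\times\vpi_{-j}$ and $\vmu_j\times\vsigma_{-j}$ give every pair $(a_j,a_i)$ with $i\neq j$ the same law, namely $\vmu_{j,h}(s)\times\vpi_{i,h}(s)$. Each summand of $r_{j,h}(s,\va)$ is a function of one such pair (Assumption~\ref{as:poly}), and so is $\pr_h(\cdot|s,\va)$ (Assumption~\ref{as:ctrl}). The two policies therefore have the same vectors $\vr_{j,h}$ and the same matrices $\pr_h$. By \eqref{eq:value},
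\begin{equation}\label{eq:same}
V_j^{\vmu_j\times\vpi_{-j}}=V_j^{\vmu_j\times\vsigma_{-j}}.
\end{equation}

\emph{Step 2.} Fix a player $k$ and a policy $\vmu_k$. For $j\neq k$ put $\vmu_j=\vpi_j$, so that $\vmu_j\times\vpi_{-j}=\vpi$. Then
\[
V_k^{\vmu_k\times\vpi_{-k}}-V_k^{\vpi}
\overset{\eqref{eq:zero}}{=}\sum_{j\in[n]}V_j^{\vmu_j\times\vpi_{-j}}
\overset{\eqref{eq:same}}{=}\sum_{j\in[n]}V_j^{\vmu_j\times\vsigma_{-j}}
\overset{\eqref{eq:cce}}{\leq}\sum_{j\in[n]}\big(V_j^{\vsigma}+\epsilon\big)
\overset{\eqref{eq:zero}}{=}n\epsilon.\qedhere
\]
\end{proof}

\begin{remark}[The identity]
The equalities above hold for every joint policy $\vsigma$. Together they say that
\begin{equation}\label{eq:identity}
V_k^{\vmu_k\times\vpi_{-k}}-V_k^{\vpi}
=\big(V_k^{\vmu_k\times\vsigma_{-k}}-V_k^{\vsigma}\big)
+\sum_{j\neq k}\big(V_j^{\vpi_j\times\vsigma_{-j}}-V_j^{\vsigma}\big).
\end{equation}
So the conclusion for player $k$ requires only one thing of each other player: that redrawing their own action gains them at most $\epsilon$. They may have other deviations that gain much more.
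\end{remark}

\begin{remark}[Other transitions]\label{rem:scope}
Step~1 needs only that, for every $j$, both $r_{j,h}(s,\va)$ and $\pr_h(s'|s,\va)$ are sums of functions of pairs $(a_j,a_i)$. This holds in every two-player game. It also holds in the games of \citet{PZO}, whose definition asks for such a decomposition of $r_{j,h}(s,\va)+\gamma\sum_{s'}\pr_h(s'|s,\va)v(s')$ for every $v:\calS\to\mathbb{R}$; take $v=0$, and then the indicator of a state. Applying the proof to the game started at each $(h,s)$ gives their $n\epsilon$ bound for Markov perfect equilibria. Some condition on the transitions is necessary \citep[Theorem~3.4]{KP}.
\end{remark}

\paragraph{Computational implications.}
The algorithmic consequences follow as they do in \citet{KP}, from the algorithm of \citet[Theorem~4.2]{DGZ}. Given an undiscounted finite-horizon Markov game and $\epsilon,\delta\in(0,1)$, that algorithm returns a Markov joint policy which is an $\epsilon$-approximate CCE with probability at least $1-\delta$. It runs in time $\mathrm{poly}(n,H,S,\max_k|\calA_k|,1/\epsilon,\log(1/\delta))$. At each $(h,s)$ its output is an average of polynomially many product distributions, so the marginals are easy to compute.

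\begin{corollary}[Computing a NE; \citealp{KP}]
Under Assumptions~\ref{as:poly} and~\ref{as:ctrl}, a nonstationary $\epsilon$-approximate NE can be computed with probability at least $1-\delta$ in time $\mathrm{poly}(n,H,S,\max_k|\calA_k|,1/\epsilon,\log(1/\delta))$. For an infinite horizon, the same holds with $1/(1-\gamma)$ in place of $H$.
\end{corollary}

\begin{proof}
For finite $H$, absorb the factors $\gamma^{h-1}$ into the rewards, compute an $(\epsilon/n)$-approximate CCE, and apply Theorem~\ref{thm:main}. For $H=\infty$, stop the game after $T=\big\lceil\frac{1}{1-\gamma}\ln\frac{4}{\epsilon(1-\gamma)}\big\rceil$ steps. This changes every value by at most $\gamma^T/(1-\gamma)\leq\epsilon/4$. Hence an $(\epsilon/2)$-approximate NE of the stopped game, continued by any product policy, is an $\epsilon$-approximate NE.
\end{proof}

\subsection{No collapse from fewer than $n$ inequalities}

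Step~2 uses one CCE inequality for each player. The following game shows that every player is needed.

\begin{example}\label{ex:star}
Let $\epsilon_1,\dots,\epsilon_n\geq0$ have sum $E\leq1$. There is one state and $H=1$. Player~$1$ has actions $\{-1,0,1\}$, and every other player has actions $\{-1,1\}$. The graph is a star centered at player~$1$. On the edge to player $j\geq2$, the rewards are
\[
r_{1j}(a_1,a_j)=-r_{j1}(a_j,a_1)=
\begin{cases}
\epsilon_j\,a_1a_j&\text{if }a_1\neq0,\\
E/(n-1)&\text{if }a_1=0.
\end{cases}
\]
Both assumptions hold, and all rewards lie in $[-E,E]$. Let $\vsigma$ be uniform on the two joint actions $(1,\dots,1)$ and $(-1,\dots,-1)$.
\end{example}

\begin{claim}\label{cl:cce}
For every $j\in[n]$, the largest gain of player $j$ from a deviation from $\vsigma$ is $\epsilon_j$.
\end{claim}

\begin{proof}
A player $j\geq2$ has $V_j^{\vsigma}=-\epsilon_j$. Every deviation earns $0$, since $a_1$ is then a uniform sign independent of $a_j$. Player~$1$ has $V_1^{\vsigma}=E-\epsilon_1$. Deviating to $\pm1$ earns $0$, and deviating to the action $0$ earns $E$.
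\end{proof}

\begin{claim}\label{cl:ne}
Player~$1$ gains $E$ by a deviation from $\vpi$.
\end{claim}

\begin{proof}
Under $\vpi$ the actions are independent uniform signs, so $V_1^{\vpi}=0$. The action $0$ still earns $E$.
\end{proof}

\begin{theorem}\label{thm:tight}
For every $n\geq2$, the following hold among games satisfying Assumptions~\ref{as:poly} and~\ref{as:ctrl}.
\begin{enumerate}
\item For every $0<\epsilon\leq1/n$, there is a game with an $\epsilon$-approximate CCE whose marginal product policy is not an $\epsilon'$-approximate NE for any $\epsilon'<n\epsilon$.
\item For every $i\in[n]$, there are a game and a joint policy $\vsigma$ such that no player other than $i$ gains by deviating from $\vsigma$, yet player~$1$ gains $1$ by deviating from $\vpi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Example~\ref{ex:star} and Claims~\ref{cl:cce} and~\ref{cl:ne}. For the first statement, take $\epsilon_j=\epsilon$ for all $j$. For the second, take $\epsilon_i=1$ and $\epsilon_j=0$ for $j\neq i$.
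\end{proof}

\section{Conclusion and open problems}

In zero-sum polymatrix Markov games with switching control, equilibrium collapse reduces to the identity \eqref{eq:identity}. Each Nash inequality is the sum of $n$ CCE inequalities, and neither this number nor the resulting bound can be lowered.

\paragraph{Open problems.}
Our argument leaves two questions unanswered.
\begin{itemize}
\item Remark~\ref{rem:scope} gives a sufficient condition on the transitions. Exactly which transition kernels give collapse for all zero-sum polymatrix rewards?
\item \citet{KP} ask about non-Markov CCE. If the correlation persists over time, then the current state can carry information about the opponents' policies, and \eqref{eq:value} no longer applies. In which games does some choice of marginals restore \eqref{eq:same}?
\end{itemize}

\end{document}
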